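# ON THE CONNECTEDNESS OF PLUG-IN SUPPORT ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cuevas and Fraiman (1997) estimate the support of a density by a level set $\{\hat f_n>\alpha_n\}$ of a kernel estimator, with $\alpha_n\downarrow0$, and state that this set is eventually connected whenever the support is. We study how far this is true under their assumptions: a compact standard support, a density bounded above and below on it, $h_n\to0$ and $nh_n^d/\log n\to\infty$.

In dimension $d\ge2$, a compactly supported, radially nonincreasing Lipschitz kernel has the property if and only if it is subharmonic near the edge of its support. Thus the biweight kernel has it and the Epanechnikov kernel does not. With the latter kernel, if $nh_n^d$ and $1/\alpha_n$ are $n^{o(1)}$, a uniform sample from two tangent balls gives an estimator with $n^{(d-1)/(2d)+o_P(1)}$ components. For the same kernel and $nh_n^d=o(n^{1/(d+6)})$, connectedness is preserved in probability throughout the model if and only if $\alpha_n=O(n^{-3/2}h_n^{-d})$. Such thresholds are too low to reject an isolated observation.

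*Key words and phrases.* Support estimation, kernel density estimators, number of clusters, maximum principle, Epanechnikov kernel.

## 1. Introduction.

**1.1. *The question and its background.*** Let $X_1,\dots,X_n$ be independent observations from a density $f$ with compact support $S\subset\mathbb R^d$. Cuevas and Fraiman (1997) studied the estimator

$$S_n=\{\hat f_n>\alpha_n\},\qquad \hat f_n(x)=\frac1{nh_n^d}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big),\tag{1}$$

where the thresholds $\alpha_n>0$ tend to zero. They proposed it as a smoother and more robust alternative to the union of balls of Devroye and Wise (1980).

In Comment (a) after their Theorem 3, they also call $S_n$ *shape-preserving*: for connected $S$, it should be connected for all large $n$, almost surely. The reason given is that $S\subset S_n$ eventually. This inclusion shows that one component of $S_n$ contains $S$, but it does not exclude components that miss $S$. We call such components *ghosts* and denote their number by $G_n$. A ghost is an estimated cluster containing no observation. A union of balls centered at the data has no ghosts, so they are a cost of the positive threshold.

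A related phenomenon is known for Gaussian mixtures, which may have more modes than components [Carreira-Perpiñán and Williams (2003); Edelsbrunner, Fasy and Rote (2013), from whom we borrow the word "ghost"]. Those examples are deterministic and do not concern levels tending to zero. In fact, the Gaussian kernel turns out to be shape-preserving.

Later statistical work guards against spurious components by changing the procedure. One approach links observations through a graph [Cuevas, Febrero and Fraiman (2000), Biau, Cadre and Pelletier (2007), Rinaldo and Wasserman (2010)]. Another keeps only the features that persist between two levels [Bobrowski, Mukherjee and Taylor (2017), Steinwart, Sriperumbudur and Thomann (2023)]. As far as we know, the assertion about (1) itself has been neither proved nor refuted.

**1.2. *A connection with potential theory: our results.*** We work under assumptions (S), (K) and (H) of Section 2.1, with $d\ge2$.

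The assertion is correct when $K$ is subharmonic near the edge of its support. For compactly supported kernels this condition is also necessary: one fixed uniform density, with suitable $h_n$ and $\alpha_n$, is a counterexample for every kernel that violates it (Theorem 1).

For the Epanechnikov kernel the failure needs neither an exotic support nor special tuning. Take a uniform sample from two tangent discs, with $h_n=n^{-1/2}\log n$ and $\alpha_n=1/\log n$. The estimator converges in the Hausdorff metric at nearly the best rate obtained by Cuevas and Fraiman, and yet it has $n^{1/4+o_P(1)}$ components (Theorem 2).

One may try to restore the property by lowering the threshold. For the Epanechnikov kernel and $nh_n^d=o(n^{1/(d+6)})$, we find exactly how low it must be for the property to hold in probability: at most of order $n^{-1/2}$ times the height of a single kernel bump (Theorem 3). This range of bandwidths includes those giving the best rates in Theorems 2 and 3 of Cuevas and Fraiman. Their convergence theorems are not affected by our examples.

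Section 2 contains the characterization of kernels, and Section 3 the quantitative results for the Epanechnikov kernel. Section 4 discusses consequences and the cases left open.

## 2. Kernels that preserve connectedness.

Throughout, $d\ge2$, $\mu$ is Lebesgue measure, $B(x,r)$ is the open ball and $e_1$ is the first coordinate vector. We put

$$S^\varepsilon=\bigcup_{x\in S}B(x,\varepsilon),\qquad \Delta(S;\varepsilon)=\mu(S^\varepsilon)-\mu(S).$$

The Laplacian is denoted by $\nabla^2$. We abbreviate $h=h_n$ and $N=nh_n^d$. The letters $c,C$ stand for positive constants that do not depend on $n$ and may change from line to line.

**2.1. *Assumptions and auxiliary results.*** We use the following conditions.

**(S)** There are constants $a,b$ with $0<a\le f\le b$ on $S$. The set $S$ is compact and *standard*: for some $\delta>0$, $\mu(B(x,\varepsilon)\cap S)\ge\delta\varepsilon^d$ whenever $x\in S$ and $0<\varepsilon\le1$.

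**(K)** $K(x)=k(\|x\|)$ is a probability density, with $k$ nonincreasing and Lipschitz. We write $R=\sup\{r:k(r)>0\}\in(0,\infty]$.

**(H)** $h\to0$ and $N/\log n\to\infty$.

When $R<\infty$, these conditions imply the hypotheses of Theorem 3(a) of Cuevas and Fraiman (1997).

DEFINITION 1. A kernel is *shape-preserving* if $S_n$ is connected eventually, a.s., for every $f$ satisfying (S) with connected support, every $h_n$ satisfying (H) and every $\alpha_n\downarrow0$.

The first lemma slightly extends formula (19) of that paper.

LEMMA 1. *Assume* (S), (K) *and* (H), *and let $0<r<R$. There is $\alpha^*>0$ such that $\hat f_n>\alpha^*$ on $S^{rh}$ eventually, a.s.*

PROOF. Take $\varepsilon>0$ with $r+2\varepsilon<R$, and cover $S$ by $O(h^{-d})=O(n)$ balls of radius $\varepsilon h$ centered in $S$. By (S) and Chernoff's bound, each of them contains more than $a\delta\varepsilon^dN/2$ observations, outside an event of probability $O(n\exp(-cN))$. These probabilities are summable. Every $x\in S^{rh}$ is within $(r+2\varepsilon)h$ of all the points of one of the balls. Hence $\alpha^*=k(r+2\varepsilon)a\delta\varepsilon^d/2$ will do. □

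In particular, if $S$ is connected and $\alpha_n\to0$, then $S_n$ has exactly $1+G_n$ components eventually, a.s.

Several of our examples are obtained by perforating a convex body.

LEMMA 2. *Let $D$ be a convex body. Let $H_1,H_2,\dots$ be open balls or open rectangular boxes whose concentric doubles are disjoint and contained in $D$. Then $S=D\setminus\bigcup_iH_i$ is compact, connected and standard.*

PROOF. Compactness is clear. Each $\partial H_i$ is a connected subset of $S$. A partition of $S$ into two nonempty closed sets would therefore extend to such a partition of $D$, by assigning each hole to the part containing its boundary. So $S$ is connected.

For almost every $y\in H_i$, let $\Phi(y)$ be the reflection of $y$ through the nearest point of $\partial H_i$. The map $\Phi$ is injective, takes values in $S$ and does not decrease volume. If $x\in S$ and $y\in H_i\cap B(x,\varepsilon)$, then $\Phi(y)\in B(x,3\varepsilon)$. Thus

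$$\mu(B(x,\varepsilon)\cap D)\le2\mu(B(x,3\varepsilon)\cap S).$$

Since $D$ is standard, so is $S$. □

We compare the sample with a Poisson process of intensity $nf$ in two ways.

**(P1)** The probability of an event for the sample is at most $C\sqrt n$ times its probability for the process. This follows by conditioning the process to have $n$ points.

**(P2)** The restrictions of the sample and of the process to a set of $f$-probability $v$ are within $v$ in total variation. This follows from the same bound for the laws $\mathrm{Bin}(n,v)$ and $\mathrm{Poisson}(nv)$ [Barbour and Hall (1984)].

**2.2. *The characterization.*** The relevant property of the kernel is the following.

**(SH)** For some $r_0<R$, $K$ is subharmonic on $\{\|x\|>r_0\}$.

Let $S_*$ be the closed unit ball with the holes $B(e_1/i,r_i)$ removed, where $r_i=1/(10i^2)$ and $i\ge2$. By Lemma 2, $S_*$ is connected and standard. Since $\sum r_i^{d-1}<\infty$, it also satisfies $\Delta(S_*;\varepsilon)=O(\varepsilon)$, the other shape restriction used by Cuevas and Fraiman.

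THEOREM 1. *Let $K$ satisfy* (K).

(a) *Assume* (SH), (S) *and* (H). *There is $\alpha^*>0$ such that, a.s., for all large $n$ and simultaneously for all $\alpha\in(0,\alpha^*]$, the set $\{\hat f_n>\alpha\}$ contains $S$ and each of its components meets $S$.*

(b) *Suppose that $R<\infty$ and that* (SH) *fails. Let $f$ be uniform on $S_*$. There are $h_n$ satisfying* (H) *and $\alpha_n\downarrow0$ such that $G_n\ge n^{1/(4d)}$ eventually, a.s.*

*Consequently, when $R<\infty$, $K$ is shape-preserving if and only if* (SH) *holds.*

PROOF. (a) Apply Lemma 1 with $r\in(r_0,R)$, and take $n$ for which its conclusion holds. Suppose that a component $\Omega$ of $\{\hat f_n>\alpha\}$ misses $S$. Each ball $B(x,rh)$ with $x\in S$ is a connected subset of the level set, so $\Omega$ misses $S^{rh}$. Hence every term of $\hat f_n$ is subharmonic on $\Omega$. The set $\Omega$ is open and bounded, and $\hat f_n=\alpha$ on $\partial\Omega$. The maximum principle gives $\hat f_n\le\alpha$ on $\Omega$, a contradiction.

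(b) After rescaling the kernel and the bandwidth, we may assume $R=1$.

*Step 1: a finite configuration that produces a ghost.* Fix $0<t\le1/5$ and let $A=\{1-t<\|x\|<1\}$. The local sub-mean inequality is automatic at the zeros of $K$. Since (SH) fails, $K$ is therefore not subharmonic on $A$. So there is a closed ball in $A$, with center $x_0$ say, such that $K(x_0)>u(x_0)$, where $u$ is the harmonic extension of the boundary values of $K$ to that ball.

For small $\varepsilon>0$, the function $K(x)-u(x)+\varepsilon\|x-x_0\|^2$ attains its maximum over the ball at an interior point $y$. Hence there is a smooth function $\varphi$ such that

$$K\le\varphi\ \text{ near }y,\qquad\varphi(y)=K(y),\qquad\nabla^2\varphi=-2d\varepsilon.$$

Let $\sigma$ range over the $M=2^dd!$ signed permutation matrices. Averaging over this group annihilates linear forms, and replaces a quadratic form $x^THx$ by $(\operatorname{tr}H/d)\|x\|^2$. Since $K$ is radial, as $x\to0$,

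$$\sum_\sigma K(\sigma y-x)=\sum_\sigma K(y-\sigma^{-1}x)\le MK(y)-M\varepsilon\|x\|^2+o(\|x\|^2).$$

The left-hand side thus has a strict local maximum at $0$. By continuity, there are $\rho\in(0,t)$, $\tau\in(0,Mk(1-t))$ and pairwise disjoint balls $B_\sigma\subset A$, with $B_\sigma$ close to $\sigma y$, such that

$$\max_{\|x\|=\rho}\sum_\sigma K(z_\sigma-x)<\tau<\sum_\sigma K(z_\sigma)\qquad\text{for all choices }z_\sigma\in B_\sigma.\tag{2}$$

*Step 2: the configuration occurs around many holes.* Take $\alpha_n=\tau/N$, and consider the holes with $(1-2t)h\le r_i\le(1-t)h$. For small $h$ there are at least $c_th^{-1/2}$ of them. The balls $B(e_1/i,(1+t)h)$ are disjoint, because they lie in the doubled holes.

Call such a hole *successful* if this ball contains exactly one point in each $e_1/i+hB_\sigma$, and no other point. Points outside the ball do not affect $\hat f_n$ within distance $\rho h$ of $e_1/i$. By (2), a successful hole contains a ghost.

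The part of $S_*$ in the ball has volume at most $Cth^d$, and it includes all the sets $e_1/i+hB_\sigma$. For the Poisson process, the holes are therefore independently successful, each with probability at least

$$\exp(-C_0tN)\prod_\sigma\frac{N\mu(B_\sigma)}{\mu(S_*)}\ge\exp(-C_0tN)$$

once $N$ is large. Here $C_0$ depends only on $d$.

*Step 3: choice of the sequences.* For $j\ge1$, apply Step 1 with $t=t_j\le1/(8dC_0j)$. Since $k(1-t)\to0$ as $t\to0$, we can choose the $t_j$ so that the resulting levels $\tau_j$ decrease.

For fixed $j$ and $N=j\log n$, the mean number of successful holes in the Poisson model is at least

$$c_{t_j}h^{-1/2}n^{-1/(8d)}=n^{3/(8d)-o(1)}.$$

By Chernoff's bound and (P1), there is $n_j$ such that the sample satisfies $P(G_n<n^{1/(4d)})\le n^{-2}$ for all $n\ge n_j$. We may assume that $n_j$ is strictly increasing and that $j\log n/n\le1/j$ for $n\ge n_j$. For $n_j\le n<n_{j+1}$, put

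$$h_n=(j\log n/n)^{1/d},\qquad\alpha_n=\tau_j/(j\log n).$$

Then (H) holds and $\alpha_n\downarrow0$. The Borel–Cantelli lemma completes the proof. □

REMARKS. (a) Where $k$ is twice differentiable, $\nabla^2K=k''(r)+(d-1)k'(r)/r$. A kernel proportional to $(1-\|x\|^2)_+^q$, with $q\ge1$, is therefore shape-preserving exactly when $q>1$. The Gaussian and Student kernels are shape-preserving, while the triangular kernel is not.

(b) Smoothness is neither necessary nor sufficient. The kernel with $k(r)$ proportional to $(\exp(-r^2/2)-\exp(-R^2/2))_+$ has a corner at $R$, and is shape-preserving exactly when $R>\sqrt d$. A compactly supported $C^\infty$ kernel whose profile has flat pieces accumulating at $R$ from below violates (SH), because $r^{d-1}k'(r)$ is not nondecreasing there.

(c) The argument in part (a) is the classical one behind Frostman's maximum principle for potentials [see Landkof (1972)]. Standardness is what allows the kernel to be arbitrary away from its edge.

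## 3. Sharp results for the Epanechnikov kernel.

In this section $K(x)=\kappa(1-\|x\|^2)_+$, where $\kappa$ is the normalizing constant. We work with the rescaled points $Y_i=X_i/h$, whose density $p$ satisfies $np\le bN$ under (S). Then

$$h^{-1}S_n=\{g>\tau\},\qquad g(x)=\sum_i(1-\|x-Y_i\|^2)_+,\qquad\tau=\alpha_nN/\kappa.$$

The same letter $g$ is used for other point configurations.

**3.1. *Local estimates.*** Call $x$ a *center of order* $m\ge1$ if $B(x,1)$ contains exactly $m$ points and $x$ is their barycenter. Retaining only these points in $g$, we see that a center satisfies

$$g(y)\ge g(x)-m\|y-x\|^2\qquad\text{for all }y.\tag{3}$$

If no point has distance from $x$ in $(1-\eta,1+\eta)$, then equality holds in (3) for $\|y-x\|\le\eta$. This gives a criterion for a small component.

**(C)** Let $x$ be a center of order $m$, with no point at a distance in $(1-\eta,1+\eta)$ from it. If $\tau<g(x)\le\tau+m\eta^2$, then $\{g>\tau\}$ has a component inside $B(x,\eta)$.

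We first show that a flat gap of suitable width produces such a component at any low level.

LEMMA 3. *There are $c,\lambda_0>0$, depending only on $d$, with the following property. For $\lambda\ge\lambda_0$ and $0<\tau\le c\lambda$, there is $w\in[1/2,1]$ such that, for a Poisson process of intensity $\lambda$ on $\{y:|y_1|\ge w\}$,*

$$P\big(\{g>\tau\}\text{ has a component inside }B(0,1/4)\big)\ge c\min(\lambda\tau^2,\lambda^{-d-5}).$$

*This event depends only on the points in $B(0,2)$.*

PROOF. The last statement holds because these points determine $g$ on $B(0,1)$.

*Case 1: $\tau\le1/\lambda$.* Put $t=\lambda^{-2/(d+1)}$, $w=1-t$ and $\eta=\tau/4$. For large $\lambda$ we have $\tau\le t/4$. Write $y=(y_1,y')$. For $z\in\mathbb R^{d-1}$ with $\|z\|\le1/8$, let

$$Q_z=\{y:1-t\le|y_1|\le1+t,\ \|y'-z\|\le3\sqrt t\}.$$

Note that $\lambda\mu(Q_z)\le C$. Let $E_z$ be the event that $Q_z$ contains exactly two points, and that they have the form $x\pm ru$ with

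$$|x_1|\le t/4,\quad\|x'-z\|\le\sqrt t,\quad\|u\|=1,\quad u_1\ge1-t/4,$$

$$r>0,\qquad\tau<2(1-r^2)\le\tau+2\eta^2.$$

The last condition implies $\eta<1-r\le t/4$. It follows that every pair of this form lies in $Q_z$.

Moreover, a point $y$ with $|y_1|\ge w$ and $\|y-x\|<1+\eta$ satisfies $|y_1|\le1+t$ and

$$\|y'-x'\|^2\le(1+t/4)^2-(1-5t/4)^2\le3t,$$

so it too lies in $Q_z$. Hence (C) applies on $E_z$ with $m=2$, and gives a component inside $B(0,1/4)$.

Integrating over $x$, $r$ and $u$, in this order,

$$P(E_z)\ge c\lambda^2\,t^{(d+1)/2}\,\tau^2\,t^{(d-1)/2}=c\lambda\tau^2t^{(d-1)/2}.$$

We can choose at least $ct^{-(d-1)/2}$ disjoint sets $Q_z$. Their events are independent and $\lambda\tau^2\le1$, so one of them occurs with probability at least $c\lambda\tau^2$.

*Case 2: $\tau>1/\lambda$.* We first choose $w$ so that one side of the gap has a fair chance of contributing just over $\tau/2$ at the origin. We then make the other side nearly balance it.

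Put $\eta=\varepsilon/\lambda$, with a small constant $\varepsilon<1/12$. Let $\Xi$ be a Poisson process of intensity $\lambda$ on $\{y_1\ge0\}$, and set $\Xi_w=\Xi+we_1$. Let $m(w)$ be the number of points of $\Xi_w$ in $B(0,1)$, and let

$$\psi(w)=\sum_{y\in\Xi_w}(1-\|y\|^2)_+.$$

On $[1/2,1]$, the function $m$ is nonincreasing, $\psi$ is continuous with $\psi(1)=0$, and, except at finitely many points,

$$m(w)\le-\psi'(w)\le2m(w).\tag{4}$$

So the equation $\psi(w)=\tau/2$ has at most one solution $W=W(\Xi)$ in $[1/2,1]$.

The variable $\psi(3/4)$ has mean $c_1\lambda$, for some $c_1>0$, and variance at most $c_1\lambda$. Suppose that $\tau\le c_1\lambda$ and that $\lambda$ is large. By the inequalities of Chebyshev and Markov, with probability at least $3/4$,

$$W\text{ exists},\qquad W\ge3/4,\qquad m(1/2)\le C\lambda.\tag{5}$$

Suppose that (5) holds and that some $\xi\in\Xi$ satisfies $\big|\|\xi+We_1\|-1\big|\le3\eta$. Deleting $\xi$ lowers $\psi(W)$ by at most $6\eta<\tau/2$. The new function is thus positive on $[1/2,W]$, with slope at most $-1$ there. So $W(\Xi\setminus\{\xi\})$ exists and lies in $[W-6\eta,W]$, and therefore

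$$\big|\,\|\xi+W(\Xi\setminus\{\xi\})e_1\|-1\big|\le9\eta.\tag{6}$$

Mecke's formula [Last and Penrose (2018), Chapter 4] states that, for measurable $F\ge0$,

$$E\sum_{\xi\in\Xi}F(\xi,\Xi\setminus\{\xi\})=\lambda\int_{\{\xi_1\ge0\}}EF(\xi,\Xi)\,d\xi.$$

Hence the expected number of points satisfying (6) is at most $C\lambda\eta$. This is at most $1/4$ for small $\varepsilon$. So, with probability at least $1/2$, (5) holds and no point of $\Xi_W$ has norm in $[1-3\eta,1+3\eta]$.

Call $\Xi_w$ *good* if none of its points has norm in $[1-2\eta,1+2\eta]$ and

$$1\le m(w)\le C\lambda,\qquad\tau/2<\psi(w)\le\tau/2+m(w)\eta^2/2.$$

On the event just described, (4) shows that $\Xi_w$ is good for every $w\in[W-\eta^2/4,W)$. By Fubini's theorem, there is a deterministic $w\in[1/2,1]$ with $P(\Xi_w\text{ is good})\ge\eta^2/4$. Fix this $w$.

Partition $B(0,1)$ into $O(\eta^{-d})$ cells of diameter at most $\eta$. Classify good configurations by the number $m$ of their points in $B(0,1)$ and by the cell containing the barycenter of these points. There are at most $C\lambda\eta^{-d}$ classes.

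The points in $\{y_1\ge w\}$, and the negatives of the points in $\{y_1\le-w\}$, are independent copies of $\Xi_w$. By the Cauchy–Schwarz inequality, they are both good and in the same class with probability at least

$$\frac{(\eta^2/4)^2}{C\lambda\eta^{-d}}\ge c\lambda^{-d-5}.$$

In that case the $2m$ points in $B(0,1)$ have a barycenter $x$ with $\|x\|\le\eta/2$. So $x$ is a center of order $2m$, no point has distance from it in $(1-\eta,1+\eta)$, and

$$g(x)=g(0)+2m\|x\|^2\in(\tau,\ \tau+2m\eta^2].$$

Criterion (C) completes the proof. □

We turn to upper bounds. Let $x$ maximize $g$ over a rescaled ghost. The sum of $1-\|y-Y_i\|^2$ over the points $Y_i\in B(x,1)$ is a concave quadratic function of $y$. It is at most $g$ and equals $g$ at $x$, so it has a local maximum at $x$. Thus $x$ is a center, a fact familiar from the mean shift algorithm [see Huang, Fu and Sidiropoulos (2017)]. Its order $m$ is at least $2$, since a ghost contains no observation.

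Suppose also that $\tau\le1/4$. Each ball $B(Y_i,\sqrt{1-\tau})$ lies in $\{g>\tau\}$, so it is disjoint from the ghost. On the other hand, it meets $B(x,\tau)$ when $Y_i\in B(x,1)$. Hence $B(x,\tau)$ is not contained in $\{g>\tau\}$. In view of (3),

$$\|Y_i-x\|^2\ge1-\tau\ \text{ for all }i,\qquad\tau<g(x)\le\tau+m\tau^2.\tag{7}$$

A center of order $m\ge2$ satisfying (7) will be called *shallow*.

We count centers through the subsets that generate them, as Bobrowski and Adler (2014) do for critical points of the distance function. The monotonicity used at the end of the proof is an averaged form of Kneser's (1951) property of parallel sets.

LEMMA 4. *Assume* (S) *and* (H). *The following bounds hold for large $n$, uniformly over Borel sets $T$.*

(a) *The expected number of centers of order at least $2$ in $T$ is at most $CN^d\mu(T)$.*

(b) *If $N\tau=O(1)$, the expected number of shallow centers in $T$ is at most $CN^2\tau^2\mu(T)$, and*

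$$P(G_n\ge1)\le Cn\tau^2\big(\Delta(S;h)+\exp(-cN)\big)+Ch^d.\tag{8}$$

PROOF. Write $F_x(r)=P(Y_1\in B(x,r))$.

(a) Sum over the $m$-subsets of the sample. In the integral over $y_1,\dots,y_m$, replace the variable $y_m$ by the barycenter $x$. The Jacobian is $m^d$. Since $\binom nm=\frac nm\binom{n-1}{m-1}$ and $np(y_m)\le bN$, the expectation is at most

$$bN\int_T\sum_mm^{d-1}\binom{n-1}{m-1}F_x(1)^{m-1}(1-F_x(1))^{n-m}\,dx.$$

The sum is at most $E(1+Z)^{d-1}$, where $Z$ is binomial with mean $O(N)$. It is therefore $O(N^{d-1})$.

(b) Here $\tau\to0$, so we may assume $\tau\le1/4$. For a shallow center $x$ of order $m$, the $m$ vectors $z_i=Y_i-x$ with $\|z_i\|<1$ sum to zero. We can therefore label them so that $z_1\cdot z_m\le0$. They then satisfy

$$1-\tau\le\|z_i\|^2<1,\qquad z_1\cdot z_m\le0,\qquad m-\tau-m\tau^2\le\sum_{i=1}^m\|z_i\|^2<m-\tau.\tag{9}$$

There are at most $n^m/(m-2)!$ choices for the first index, the last index and the set of remaining indices. Use the variables $x,z_1,\dots,z_{m-1}$, again with Jacobian $m^d$, and write $z_1=ru$ with $\|u\|=1$. Bound $np(x+z_i)$ by $bN$ for $i\ge2$, and note that the other $n-m$ points avoid $B(x,r)$. The expected number of shallow centers of order $m$ in $T$ is then at most

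$$\frac{m^d(bN)^{m-1}}{(m-2)!}\int_{\sqrt{1-\tau}}^1J_m(r)I_m(r)\,dr,$$

where

$$I_m(r)=nr^{d-1}\int_T\int_{\|u\|=1}p(x+ru)(1-F_x(r))^{n-m}\,du\,dx,$$

and $J_m(r)$ is the measure of the set of $(z_2,\dots,z_{m-1})$ for which (9) holds. For $m=2$, $J_m$ is an indicator. By rotation invariance it does not depend on $u$.

Fix $u$ and $z_2,\dots,z_{m-1}$, and put $z=z_2+\dots+z_{m-1}$, so that $z_m=-ru-z$. The condition $z_1\cdot z_m\le0$ restricts $r$ to the interval on which $r+u\cdot z\ge0$. On this interval,

$$\frac{d}{dr}\big(r^2+\|ru+z\|^2\big)\ge2r\ge1.$$

The last condition in (9) therefore confines $r$ to a set of length at most $m\tau^2$. Each of $z_2,\dots,z_{m-1}$ lies in a shell of volume at most $C\tau$. Thus $\int J_m(r)\,dr\le m\tau^2(C\tau)^{m-2}$, and the expected number is at most

$$bN\tau^2\,\frac{m^{d+1}(CN\tau)^{m-2}}{(m-2)!}\,\sup_{\sqrt3/2\le r\le1}I_m(r).\tag{10}$$

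The fractions in (10) have a bounded sum over $m$, because $N\tau=O(1)$. Since $I_m(r)\le CN\mu(T)$, the first assertion follows.

To prove (8), take $T=\mathbb R^d$ and $m\le n/2$. Substituting $y=x+ru$ gives

$$r^{1-d}I_m(r)=n\int p(y)\int_{\|u\|=1}(1-F_{y-ru}(r))^{n-m}\,du\,dy.$$

This is nonincreasing in $r$, because the balls $B(y-ru,r)$ increase with $r$. With $\ell=n-m+1$, the supremum in (10) is therefore at most

$$C\int_{1/2}^1I_m(r)\,dr=\frac{Cn}{\ell}\int\Big[(1-F_x(1/2))^\ell-(1-F_x(1))^\ell\Big]dx.$$

The last integrand is at most $1$. It vanishes when $hx\notin S^h$, and by (S) it is at most $\exp(-cN)$ when $hx\in S$. So the supremum is at most $Ch^{-d}(\Delta(S;h)+\exp(-cN))$. Summing (10) over $m\le n/2$ gives the first term of (8).

Finally, a center of order greater than $n/2$ forces a fixed positive fraction of all pairs of observations to be within distance $2h$. By Markov's inequality, this has probability $O(h^d)$. □

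**3.2. *Two tangent balls.*** For the following simple support, the lower and upper bounds have the same polynomial order.

THEOREM 2. *Let $K$ be the Epanechnikov kernel, and let $f$ be uniform on the union $S$ of the closed unit balls centered at $e_1$ and $-e_1$. Assume* (H), *$nh_n^d=n^{o(1)}$, $\alpha_n\to0$ and $\alpha_n=n^{-\beta+o(1)}$ for some $\beta\ge0$. Put*

$$\gamma=\frac{d-1}{2d}-2\beta.$$

(a) *If $\gamma>0$, then $\log G_n/\log n\to\gamma$ in probability, and $\liminf\log G_n/\log n\ge\gamma$ a.s. In particular, $S_n$ is disconnected eventually, a.s.*

(b) *If $\gamma<0$, then $P(S_n\text{ is connected})\to1$.*

PROOF. We begin with the lower bound. Take $w$ from Lemma 3, with $\lambda=N/\mu(S)$. The lemma applies for large $n$, since $\tau/\lambda\to0$.

The gap between the two balls is $\{|x_1|<v(x')\}$, where $v(z)=1-\sqrt{1-\|z\|^2}$. The set

$$\{z\in\mathbb R^{d-1}:(w-2/N)h\le v(z)\le(w-1/N)h\}$$

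is an annulus (two intervals if $d=2$), with radius of order $\sqrt h$ and width of order $\sqrt h/N$. By comparing volumes, a maximal $4h$-separated subset of it has at least $ch^{-(d-1)/2}/N$ points.

Within distance $2h$ of such a point $z$, the function $v$ varies by $O(h^{3/2})=o(h/N)$. Move the origin to $(0,z)$ and rescale by $1/h$. Inside $B(0,2)$, the support then contains $\{|y_1|\ge w\}$ and is contained in $\{|y_1|\ge w-3/N\}$. In particular, it misses $B(0,1/4)$.

For the Poisson process, the part of $B(0,2)$ with $|y_1|<w$ is empty with probability at least $c$, independently of the rest. By Lemma 3, a ghost occurs at this site with probability at least $c\min(\lambda\tau^2,\lambda^{-d-5})$. Different sites are independent. So, in the Poisson model, $G_n$ stochastically dominates a binomial variable with mean at least

$$ch^{-(d-1)/2}N^{-1}\min(\lambda\tau^2,\lambda^{-d-5})=n^{\gamma+o(1)}.$$

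If $\gamma>0$, Chernoff's bound, (P1) and the Borel–Cantelli lemma give the almost sure assertion.

For the upper bound, let $x$ be a center lying in a rescaled ghost. Then $hx\notin S$, and $hx$ is a convex combination of observations within distance $h$ of it. These observations cannot all belong to the same ball. Hence $\|hx\pm e_1\|<1+h$ for both signs, that is,

$$\|hx\|^2+2|hx_1|<2h+h^2.$$

The set $T$ of such $x$ has volume $O(h^{-(d-1)/2})$. If $\beta=0$, apply Lemma 4(a). If $\beta>0$, then $N\tau\to0$ and Lemma 4(b) applies. In both cases $EG_n\le n^{\gamma+o(1)}$. Markov's inequality and Lemma 1 give the remaining assertions. □

**3.3. *The critical order of the threshold.*** Call the tuning $(h_n,\alpha_n)$ *safe* if $P(S_n\text{ is connected})\to1$ for every $f$ satisfying (S) with connected support.

THEOREM 3. *Let $K$ be the Epanechnikov kernel, and assume* (H) *and $\alpha_n\to0$.*

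(a) *If $N=O(\sqrt n)$ and $\alpha_nN\sqrt n$ is bounded, the tuning is safe.*

(b) *If $N=o(n^{1/(d+6)})$ and $\alpha_nN\sqrt n$ is unbounded, it is not safe.*

(c) *If $\alpha_nN^{2/3}$ is unbounded, it is not safe, with no further restriction on the bandwidth.*

*In cases* (b) *and* (c) *there is a uniform density on a compact connected standard set for which $\liminf P(S_n\text{ is connected})=0$. In particular, when $nh_n^d=o(n^{1/(d+6)})$, the tuning is safe if and only if*

$$\alpha_n=O\big(n^{-3/2}h_n^{-d}\big).$$

PROOF. (a) The assumptions give $n\tau^2=O(1)$ and $N\tau=O(1)$. Since $S$ is compact, $\Delta(S;h)\to0$. Now apply (8) and Lemma 1.

(b) Fix disjoint cubes $D_j\subset[0,1]^d$, $j\ge1$, with volumes $v_j\to0$. Choose $n_1<n_2<\cdots$ so that, at $n=n_j$, Lemma 3 applies with $\lambda=N$, the side of $D_j$ exceeds $8h$, and

$$v_j\min(n\tau^2,nN^{-d-6})\ge j.$$

Let $h$ and $w$ have their values at $n=n_j$. The cube $D_j$ contains at least $v_j(16h)^{-d}$ disjoint open cubes of side $8h$. At the center of each, place a hole that is a translate of

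$$h\big((-w,w)\times(-2,2)^{d-1}\big).$$

Let $S$ be the box $[0,L]\times[0,1]^{d-1}$ with all these holes removed, for all $j$. Choose $L\ge1$ so that $\mu(S)=1$, and let $f=1$ on $S$. By Lemma 2, $S$ is compact, connected and standard.

Within distance $2h$ of the center of a hole in $D_j$, the rescaled support is exactly that of Lemma 3. For the Poisson process at $n=n_j$, the events of that lemma at the different holes are independent. Their probabilities add up to at least

$$cv_jh^{-d}\min(N\tau^2,N^{-d-5})\ge cj.$$

These events depend only on the points in $D_j$. By (P2),

$$P(G_{n_j}=0)\le\exp(-cj)+v_j\to0.$$

Together with Lemma 1, this proves (b).

(c) We use a thin shell attached to the rest of the support by a narrow bridge. For $0<t<1/4$ and a small constant $\theta\in(0,1)$, put

$$V_t=\{y:1-2t\le\|y\|\le1-t\},$$

$$U_t=\{su:1-t\le s\le1+t,\ \|u\|=1,\ \|u-e_1\|\le\theta t\}.$$

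Suppose that, inside $B(0,1+t)$, the rescaled support coincides with $V_t\cup U_t$, and that $np=N$ on this set. Let $m$ and $m'$ be the numbers of points in $V_t$ and $U_t$, and let $Z$ be the sum of the points in $V_t$.

If $\|x\|=t$, every point of $V_t$ is within distance $1$ of $x$, and points outside $B(0,1+t)$ contribute nothing to $g(x)$. Each term of $g$ is $2$-Lipschitz. Therefore

$$\max_{\|x\|=t}g(x)\le g(0)+2t\|Z\|-mt^2+2tm'.\tag{11}$$

Let $\Lambda=E(mt^2)=Nt^2\mu(V_t)$, which is of order $Nt^3$. Since $\mu(U_t)\le C\theta^{d-1}t^d\le C\theta t^2$, we can fix $\theta$, depending only on $d$, so that $E(2tm')\le\Lambda/4$.

By symmetry $EZ=0$, and so $E\|tZ\|^2\le\Lambda$. Each of $g(0)$, $mt^2$ and $tm'$ is a sum of $n$ independent terms, bounded by $4t$ and vanishing outside an event of probability $O(Nt/n)$. Their variances are thus $O(\Lambda)$. If $\Lambda\to\infty$, (11) and Chebyshev's inequality show that, with probability tending to one,

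$$\max_{\|x\|=t}g(x)<Eg(0)-\Lambda/2<g(0).\tag{12}$$

The middle term of (12) equals $N\chi(t)$, where

$$\chi(t)=\int_{V_t\cup U_t}(1-\|y\|^2)_+\,dy-\tfrac12t^2\mu(V_t).$$

The function $\chi$ is continuous, and is positive and of exact order $t^2$ as $t\to0$. For large $n$ we can therefore choose $t$, of order $\sqrt{\alpha_n}$, with $N\chi(t)=\tau$. Then (12) gives a ghost inside $B(0,t)$. Moreover, $\Lambda$ is of order $N\alpha_n^{3/2}$, which tends to infinity along some subsequence $n_j$.

It remains to build a single support. Thin the subsequence so that, at $n=n_j$, the cube $D_j$ contains a ball $B(x_j,4h)$. Let $S'$ be the box $[0,L]\times[0,1]^{d-1}$ with the balls $B(x_j,(1+t)h)$ removed, where $h$ and $t$ have their values at $n_j$. Obtain $S$ from $S'$ by adding back the pieces $x_j+h(V_t\cup U_t)$. Again choose $L$ so that $\mu(S)=1$, and let $f=1$ on $S$.

By Lemma 2, $S'$ is compact, connected and standard. The added pieces are compact and connected, they touch $S'$, and their diameters tend to zero. So $S$ is compact and connected.

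To check standardness, let $x$ belong to an added piece. In polar coordinates, each of $V_t$ and $U_t$ is the product of an interval of length at least $t$ and a spherical cap of radius at least $\theta t$ (the whole sphere, for $V_t$). Hence $\mu(B(x,\varepsilon)\cap S)\ge c\varepsilon^d$ for $\varepsilon\le6th$, with $c$ depending only on $d$. For $\varepsilon>6th$, the ball $B(x,\varepsilon)$ contains a ball of radius $\varepsilon/2$ centered in $S'$, since $x$ is within $3th$ of $S'$. Thus $S$ is standard, and (12) gives $P(G_{n_j}\ge1)\to1$. Lemma 1 completes the proof. □

COMMENT. Part (c) covers the usual density estimation bandwidth $h_n\asymp n^{-1/(d+4)}$ combined with any threshold $\alpha_n\to0$ such that $\alpha_n^{-1}=o(n^{2/(d+4)})$. These are the thresholds suggested in Remark (a) after Theorem 1 of Cuevas and Fraiman (1997).

## 4. Final remarks.

**4.1. *Connectedness and robustness.*** An isolated observation is excluded from $S_n$ only if $\alpha_n\ge K(0)/N$. In the range of Theorem 3(b), a safe threshold for the Epanechnikov kernel is smaller than this by a factor of order at least $\sqrt n$. In that range, the kernel cannot both reject isolated observations and preserve connectedness throughout the model.

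The biweight kernel can do both. Theorem 1(a) holds simultaneously for all low levels, so it also covers data-driven thresholds that tend to zero a.s. If $R<\infty$, (SH) holds and $S$ has finitely many components, it shows that $S_n$ has exactly the same number of components eventually, a.s., because $S\subset S_n\subset S^{Rh}$.

For any kernel satisfying (K), Lemma 1 shows that connectedness can also be restored by discarding the components of $S_n$ that contain no observation.

**4.2. *Cases left open.*** For kernels with unbounded support we have proved only that (SH) is sufficient. For the Epanechnikov kernel, the critical order of $\alpha_n$ is determined only when $N=o(n^{1/(d+6)})$. This restriction comes from the exponent $d+5$ in Lemma 3, which we have not optimized.

The assumption $d\ge2$ cannot be dropped. On the line a connected support is an interval, and $\hat f_n$ is monotone on each side of it, so there are no ghosts.
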